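# A Short Proof of Parallel AC-6-Based Graph Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph trimming repeatedly deletes the vertices that have no outgoing edge. Guo and Sekerinski showed that their parallel AC-6-based algorithm is sound and complete and uses $O(n+m)$ work and $O(n)$ space, for $n$ vertices and $m$ edges. Their proof maintains three loop invariants with six to eight conjuncts each. We give a proof that needs none of them. The algorithm only schedules $n$ copies of the program "wait for each successor to die, then die", and the trimmed graph consists of the copies that deadlock. The work and space bounds follow at once, assuming, as the original analysis does, that a lock has constant cost.

The original theorem also states depth $O(|Q_p|\,Deg_{in}^2)$, where $Q_p$ is a worker's waiting set and $Deg_{in}$ is the maximum in-degree. This bound is false as stated. With constant-cost locks, atomic primitives and forks, we prove depth $O(q\,Deg_{in}Deg_{out})$, where $q$ bounds the number of vertices entering $Q_p$ in one propagation and $Deg_{out}$ is the maximum out-degree. For graphs stored as adjacency arrays, a small change to the algorithm gives $O(q\,Deg_{in}^2)$ by the same proof.

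**Keywords:** graph trimming, parallel algorithm, arc-consistency, deadlock

## 1 Introduction

Large directed graphs from social networks and model checking often contain many vertices that cannot reach a cycle. *Trimming* discards these vertices before a more expensive step, such as the decomposition into strongly connected components (SCCs).

In [12], McLendon et al. use linear-time trimming within SCC decomposition. In [9], Hong et al. trim by repeated parallel sweeps, which can take quadratic work. In [7], Guo and Sekerinski relate these two methods to the arc-consistency algorithms AC-4 and AC-3, and derive a third from Bessière's AC-6 [2]; see also the thesis [6]. Their main result [7, Theorems 14–16] is that parallel AC-6-based trimming is correct, has linear work, and needs only $O(n)$ space and no reversed edges. We give a simpler proof of this result.

### 1.1 The New Method

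The proof in [7] follows the *workers*. Each worker keeps switching between vertices, so the invariants must describe all the work that is half done. Two invariants, with six and seven conjuncts, handle the sequential algorithm. A third, with eight, handles the parallel one.

We follow the *vertices*. The steps performed for one vertex, collected from all workers, form a single pass over its successors. The pass pauses at each successor until that successor dies. Correctness is a property of these passes, the work is their total length, and the space is one bookmark per pass.

### 1.2 Contribution

- We prove correctness of the sequential and parallel algorithms of [7] by one short argument (Theorem 1). It also shows that the output is exactly the trimmed graph, which soundness and completeness alone do not imply.
- We read off the work and space bounds from that argument, together with a corrected depth bound (Theorems 2 and 3). Two examples show that the correction is necessary.
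- For adjacency arrays, we remove $Deg_{out}$ from the depth by cutting long adjacency lists into blocks (Theorems 4 and 5).

| | Work | Depth | Space |
|---|---|---|---|
| Stated in [7] | $n+m$ | $\lvert Q_p\rvert\,Deg_{in}^2$ (false in general) | $n$ |
| Algorithm 2 (that of [7]) | $n+m$ | $q\,Deg_{in}Deg_{out}$ | $n$ |
| Algorithm 3 (blocked) | $n+m$ | $q\,Deg_{in}^2$ | $n$ |

*Table 1. Asymptotic bounds in the cost model of Section 2.3, where $q$ is the largest number of vertices deleted in one propagation.*

Section 2 fixes the definitions and the model. Section 3 describes trimming as deadlock, and Section 4 applies this description to the algorithms. Section 5 credits related work, and Section 6 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n\ge1$ vertices and $m$ edges. We write $v.post$ for the set of successors of $v$. The maximum in-degree and out-degree are $Deg_{in}$ and $Deg_{out}$, both taken to be at least 1.

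**Definition 1 (Trimmed Graph).** Let $V'$ be the largest subset of $V$ in which every vertex has a successor inside the subset. It exists because such subsets are closed under union. The *trimmed graph* is the subgraph induced by $V'$.

Every vertex starts with status LIVE. It *dies* when its status is set to DEAD, and this is never undone. As in [7], the outcome is *sound* if all successors of a DEAD vertex are DEAD. It is *complete* if every LIVE vertex has a LIVE successor. Killing all vertices would satisfy both conditions, so we prove in addition that the LIVE set is $V'$.

### 2.1 Graph Storage

The vertex set is given, and the graph is read-only. Space means additional words of memory. Each vertex has a one-word *cursor* that delivers its next unread successor in constant time. This is the edge index of [7, Section 8].

Section 4.1 accesses edges only through cursors, so the edges may be generated on the fly. Section 4.2 uses adjacency arrays in the compressed sparse row (CSR) format.

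### 2.2 Atomic Primitives

There are $\mathcal P\le n$ workers sharing memory. Their steps interleave arbitrarily, and every unfinished worker keeps taking steps. `Lock` retries a compare&swap until it finds the lock free. The fetch&add primitive `FAA(x, a)` atomically adds $a$ to $x$ and returns the new value.

### 2.3 Parallel Complexity Analysis

The *work* $\mathcal W$ of a fork-join computation is its total cost. Its *depth* $\mathcal D$ is the cost of its longest sequential chain. A greedy scheduler, which leaves no worker idle while work is ready, takes time $O(\mathcal W/\mathcal P+\mathcal D)$ [3, Theorem 27.1].

Following the proof of [7, Theorem 15], we charge $O(1)$ for acquiring a lock and $O(1)$ depth for starting a parallel loop. Atomic primitives also cost $O(1)$. Thus the bounds do not measure delays caused by contention. The correctness proofs do not use these conventions.

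## 3 Graph Trimming as Deadlock

Give each vertex its own process, and run all the processes concurrently.

**Algorithm 1: The process of vertex $v$**

```
1  for w ∈ v.post do wait until w.status = DEAD
2  v.status := DEAD
```

A run is *at rest* if every unfinished process is waiting for a LIVE vertex.

**Lemma 1.** *When a run is at rest, the outcome is sound and complete, and the LIVE set is $V'$.*

*Proof.* Two facts can be read from the program.

(i) A vertex dies only after all its successors have died.

(ii) At rest, every LIVE vertex has a LIVE successor, namely the one it waits for.

These give soundness and completeness. By (ii), the LIVE set is contained in $V'$. By (i), no vertex can be the first of $V'$ to die, so all of $V'$ is LIVE. ∎

## 4 AC-6-Based Graph Trimming

### 4.1 The Parallel AC-6-Based Algorithm

Algorithm 2 is [7, Algorithm 8] with the cursors of its implementation written out. The *supporting set* $w.S$ holds the vertices that currently rely on $w$ as a LIVE successor. The *waiting set* $Q_p$ is private to worker $p$ and holds dead vertices whose supporting sets it has yet to empty.

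A *task*, or propagation, is one call of `Task`. Tasks may be assigned to workers in any way, statically or dynamically. With one worker the locks are superfluous, and we obtain the sequential algorithm of [7].

**Algorithm 2: Parallel AC-6-based graph trimming**

```
 1  for v ∈ V in parallel do
        v.status, v.S := LIVE, ∅; reset the cursor of v; Unlock(v)
 2  for v ∈ V in parallel do Task(v)

 3  procedure Task(v)                      // run by one worker p
 4      Q_p := ∅; DoPost(v)
 5      while Q_p ≠ ∅ do
 6          remove a vertex w from Q_p
 7          while w.S ≠ ∅ do { remove some u from w.S; DoPost(u) }

 8  procedure DoPost(v)
 9      while v has an unread successor do
10          w := next successor of v       // advances the cursor
11          if w.status = LIVE then
12              Lock(w)
13              if w.status = LIVE then { add v to w.S; Unlock(w); return }
14              Unlock(w)
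15      Lock(v); v.status := DEAD; Unlock(v)
16      add v to Q_p
```

#### Correctness

**Theorem 1 (Soundness and Completeness).** *For any $G$ and any number of workers, Algorithm 2 terminates, its outcome is sound and complete, and its LIVE set is $V'$.*

*Proof.* Read `DoPost(v)` as "continue the process of $v$", and read $v\in w.S$ as "the process of $v$ is waiting for $w$". Three checks justify this reading.

(a) *No process is duplicated or dropped.* Line 4 starts each process once. A call `DoPost(v)` ends either by putting $v$ into one supporting set or by killing $v$. The only way to start another call is to take $v$ out of that set (line 7). Hence, from its start until its death, $v$ is in exactly one place: one call or one supporting set. Its calls are consecutive pieces of one pass over $v.post$, and it dies at most once.

(b) *No wait ends early.* The pass gets beyond $w$ either by reading that $w$ is DEAD (lines 11 and 13) or by being taken out of $w.S$. The latter happens only after $w$ has entered a waiting set, and so after its death.

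(c) *No wake-up is lost.* Testing $w$ and inserting into $w.S$ (line 13) uses the same lock as killing $w$ (line 15). So if $w$ dies, every insertion into $w.S$ precedes its death. After that, only the worker that killed $w$ touches $w.S$, and it empties the set before ending its task.

We have treated set operations as atomic. This is harmless: the lock, together with (a) and (c) for the execution so far, rules out a first overlap of two operations on the same set.

By (a), there are finitely many steps other than failed attempts to lock. A lock holder never waits before unlocking, so the workers cannot spin forever, and the algorithm terminates. At the end, each unfinished process lies in some $w.S$ by (a), and $w$ is LIVE by (c). Together with (b), this says that the execution is a run of Algorithm 1 that has come to rest. Lemma 1 applies. ∎

The pseudocode printed in [7] may reread successors that an earlier call has already read. By (b), it finds them DEAD and skips them, so Theorem 1 also covers that version.

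#### Complexities

**Theorem 2.** *In the model of Section 2, Algorithm 2 uses $O(n+m)$ work and $O(n)$ space. It reads each edge at most once, in the forward direction.*

*Proof.* By (a), lines 10–14 run at most once per edge, and lines 4, 6, 15 and 16 at most once per vertex. Each removal in line 7 undoes one insertion in line 13. This gives the work bound.

A vertex lies in at most one supporting or waiting set at a time. All these sets can therefore be stacks linked through one pointer per vertex. Everything else takes $O(1)$ words per vertex or worker. ∎

There are at most $n+m$ calls of `Lock`. If each costs $O(1)$ only in expectation, we obtain the expected work bound as worded in [7].

For a given execution, let $q$ be the largest number of vertices that enter $Q_p$ during one task, or 1 if no vertex dies.

**Theorem 3.** *In the model of Section 2, Algorithm 2 has depth $O(q\,Deg_{in}Deg_{out})$. With greedy scheduling it takes time $O((n+m)/\mathcal P+q\,Deg_{in}Deg_{out})$.*

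*Proof.* A task empties at most $q$ supporting sets, each of size at most $Deg_{in}$. It thus makes at most $1+q\,Deg_{in}$ calls of `DoPost`, and each costs $O(Deg_{out})$. The tasks form one parallel loop. ∎

**Remark 1 (The depth stated in [7]).** The analysis in [7] charges $Deg_{in}$ for the insertion made by a call, and nothing for scanning successors. With those charges, our count of calls gives $O(q\,Deg_{in}^2)$. However, the stated depth $O(|Q_p|\,Deg_{in}^2)$ and time $O((n+m)/\mathcal P+|Q_p|\,Deg_{in}^2)$ need two corrections.

- *$|Q_p|$ cannot mean the peak size of $Q_p$.* On a directed path, $Deg_{in}=1$ and no waiting set ever holds two vertices. Yet the $n$ vertices die one after another.
- *Scanning cannot be ignored, even if $|Q_p|$ means $q$.* Let one centre point to $n-1$ sinks. Then $Deg_{in}=1$ and $q\le2$. Yet the centre reads its $n-1$ edges one after another.

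In both cases every execution takes time $\Omega(n)$, while the stated bound is $O(1)$ for $\mathcal P=n$. If the task of the path's sink, or of the centre, runs last, that task alone has depth $\Omega(n)$.

### 4.2 The Blocked AC-6-Based Algorithm

Theorem 3 already gives depth $O(q\,Deg_{in}^2)$ when $Deg_{out}=O(Deg_{in})$. To obtain it for all graphs, we let several processes share a long adjacency list. Put
$$B=\max(1,\lceil m/n\rceil).$$
Since $m/n$ is the average in-degree, $B\le Deg_{in}$.

Let $V=\{1,\dots,n\}$. In the CSR edge array, the successors of $v$ occupy the positions $[a_v,a_{v+1})$, where $0=a_1\le\dots\le a_{n+1}=m$. For each integer $j$ with $\lfloor a_v/B\rfloor\le j\le\lfloor a_{v+1}/B\rfloor$, the *block* $(v,j)$ consists of the successors of $v$ at positions in $[jB,(j+1)B)$. A block may be empty.

Every vertex has at least one block, and its blocks partition its successors. The numbers $v+j$ are distinct, because $j$ cannot decrease when $v$ increases, and they are at most $n+m/B\le2n$. Hence there are at most $2n$ blocks, and block $(v,j)$ can keep its cursor and stack pointer at array index $v+j$.

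**Algorithm 3: Blocked AC-6-based graph trimming.** Run Algorithm 2 with three changes.

1. Line 1 resets one cursor per block, in parallel, and sets $v.count$ to the number of blocks of $v$.
2. Line 2 starts one task per block. A call `DoPost(b)` scans the block $b$, and supporting sets hold blocks.
3. A call that exhausts a block of $v$ executes `FAA(v.count, -1)`. It runs lines 15–16 for $v$ only if the result is 0.

#### Correctness

**Theorem 4 (Soundness and Completeness).** *For any $G$ in CSR format, Algorithm 3 terminates, its outcome is sound and complete, and its LIVE set is $V'$.*

*Proof.* Checks (a)–(c) and the termination argument apply with one process per block. Each block decrements its counter at most once. So $v$ dies at most once, and it dies if and only if all its blocks finish. Thus a vertex dies only after all its successors, and a vertex that stays LIVE has a block waiting for a LIVE successor. These are facts (i) and (ii), which are all that the proof of Lemma 1 uses. ∎

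#### Complexities

Define $q$ as before, now for an execution of Algorithm 3. It still counts vertices of $G$.

**Theorem 5.** *For $G$ in CSR format and in the model of Section 2, Algorithm 3 uses $O(n+m)$ work, $O(n)$ space and $O(q\,Deg_{in}^2)$ depth, and reads only forward edges. With greedy scheduling it takes time $O((n+m)/\mathcal P+q\,Deg_{in}^2)$.*

*Proof.* There are at most $2n$ blocks, of total length $m$, so the counts in Theorem 2 give the work and space. A set $w.S$ holds at most one block per edge into $w$. As in Theorem 3, a task therefore makes at most $1+q\,Deg_{in}$ calls. Each now costs $O(B)$, and $B\le Deg_{in}$. ∎

A call makes at most one insertion. The depth bound therefore also holds if each insertion is charged $Deg_{in}$ depth, as in [7].

## 5 Related Work

### 5.1 Arc-Consistency and Fixed Points

Algorithm 2, including its locking and its cursors, is due to Guo and Sekerinski [7]. Theirs is the only earlier proof for this algorithm that we know of. Keeping one support and resuming the search where it stopped is the idea of AC-6 [2]. The counters of Algorithm 3 are those of AC-4 [13], applied to blocks. Dhulipala et al. [5] already group edges by the average degree to traverse graphs in $O(n)$ memory.

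The dead vertices form the least solution of a system of Horn clauses. In [11], Liu and Smolka solve such systems in linear time without counters or reverse lists. In [4], Dalsgaard et al. give a distributed algorithm for the same problem.

### 5.2 Waiting Processes

The ingredients of our viewpoint are also known. The connection between deadlock, cycles and graph reduction is classical; see Holt [8]. Suspending readers on a write-once cell is the mechanism of I-structures [1] and data-driven tasks [15]. In [10], Howe and King express watched literals as suspended Prolog goals. In [14], Shen et al. attach each object to one unfinished dependency and revisit it when that dependency finishes. Our contribution is to recognize the algorithm of [7] as a scheduler of this kind, and to derive its correctness and costs from that fact.

## 6 Conclusions

AC-6-based trimming runs one two-line process per vertex. Correctness reduces to three local checks: processes are conserved, waits do not end early, and wake-ups are not lost. With constant-cost synchronization, the first check also gives linear work and $O(n)$ space. The depth stated in [7] needs correction, and blocking the adjacency arrays recovers it with $|Q_p|$ read as $q$. We have not analyzed the cost of contention or measured the blocked algorithm in practice.
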